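# The price of linear side information in partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartók and Szepesvári showed that non-degenerate locally observable partial-monitoring games have $\widetilde O(\sqrt T)$ regret when the outcome distribution is a linear function of side information from the probability simplex in $\mathbb R^d$. Their bound grows with the size of the game. We ask what can be guaranteed if all we know is that, without side information, the game has stochastic minimax regret at most $\sqrt t$ at every horizon $t$. We prove that the worst case over such games is $T^{d/(d+1)}$, up to factors polynomial in $d$ and $\log T$. This is the nonparametric rate for Lipschitz dependence on the side information. The lower bound holds for non-degenerate locally observable games, with side information that is known in advance and does not affect the optimal action. The games depend on $T$, and their size is exponential in a power of $T$. This size is necessary: for fixed $d$ and at most $N$ actions, the worst case is $\min\{\sqrt{NT},T^{(d+1)/(d+3)}\}$ up to a factor $O(\log^{3/2}(NT))$.

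## 1 Introduction

In a partial-monitoring game, a learner repeatedly picks one of $N$ actions while an opponent picks an outcome. The pair determines a loss, which is hidden, and a feedback symbol, which is shown. Often the learner also sees *side information* before acting. In dynamic pricing, for example, the vendor may know the probabilities with which the next customer belongs to each of $d$ segments. The outcome distribution is then a known mixture of $d$ unknown distributions.

Bartók and Szepesvári [2012] introduced this linear model. For non-degenerate locally observable games they proved the regret bound $O(N^{3/2}d^2\sqrt T\log T)$, with a game-dependent constant, and they asked how much the dependence on the number of actions and on the other constants can be improved.

Some dependence on the game is unavoidable even without side information. The most one could hope for is that side information multiplies the game's own regret by a function of $d$ and logarithms of $T$. This is what happens when the side information is always a vertex of the simplex, since $d$ separate learners then lose a factor $\sqrt d$. We therefore normalize games to have regret at most $\sqrt t$ without side information, at every horizon $t$, and ask how large their regret can be with it.

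Our main result (Theorems 1 and 2) is that the worst case is

$$T^{d/(d+1)},$$

up to factors polynomial in $d$ and $\log T$. One scalar of side information ($d=2$) can thus raise the regret from $\sqrt T$ to about $T^{2/3}$, and $d=\lceil\ln T\rceil$ can raise it to $\Omega(T/\log^2T)$. More generally, regret $t^\alpha$ with $1/2\le\alpha<1$ becomes $T^{1-2(1-\alpha)/(d+1)}$. The worst game depends on $T$, so there is no conflict with the $\sqrt T$ rate of each fixed game.

The lower bound is not built from many independent problems. In the hard instances a single action is always optimal, and the losses do not depend on the side information. The game discloses this action to a learner who assembles a sample that passes a stationarity test. Any i.i.d. source supplies such a sample, but a slow sweep of the side information does not.

These games are very large, and Section 7 shows that they have to be. For fixed $d$ and at most $N$ actions, the worst case is $\min\{\sqrt{NT},T^{(d+1)/(d+3)}\}$ up to logarithms of $NT$. In particular, under our normalization, a bound of order $\sqrt T$ must carry a factor $\sqrt N$.

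### 1.1 Related work

Finite games without side information are classified by Bartók et al. [2014] and Lattimore and Szepesvári [2019]. The algorithm of Bartók and Szepesvári [2012] was extended to hard games by Heuillet et al. [2024]. Kirschner et al. [2023] treat contextual linear partial monitoring, and Balagopalan et al. [2026] treat general function classes. These works recover the exponents $1/2$ and $2/3$ with factors that depend on the game. They do not compare these factors with the regret of the same game without side information. Jin [2026] shows that adaptively chosen contexts make linear bandits harder, whereas our main lower bound uses a fixed sequence.

Running a separate learner on each bin of contexts is the standard method for Lipschitz models; see Hazan and Megiddo [2007], Slivkins [2014] and Akhavan et al. [2024]. Our algorithm is of this type, with a change of measure added because its base learner is only guaranteed to work on i.i.d. outcomes. The usual Lipschitz lower bounds plant unrelated problems in different bins, which a linear model does not permit.

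Our construction borrows two cryptographic ideas. One is the use of random polynomials and hash families for secrecy and authentication [Shamir, 1979; Wegman and Carter, 1981]. The other is to let a stateless oracle compute on an encrypted state held by its user [Barak et al., 2001; Goyal et al., 2010]. We make no computational assumptions.

The upper bound of Section 7 combines known methods: the information-theoretic analysis of Russo and Van Roy [2016] and Lattimore and Szepesvári [2019], its connection with stochastic regret due to Lattimore [2022] and Foster et al. [2022], and the polytope approximation of Dudley [1974].

## 2 Problem definition

Write $\underline n=\{1,\dots,n\}$, and let $\mathcal K_n$ be the probability simplex in $\mathbb R^n$. A game $\mathbf G=(\mathbf L,\mathbf H)$ consists of a loss matrix $\mathbf L\in[0,1]^{N\times M}$ and a feedback matrix $\mathbf H\in\Sigma^{N\times M}$. The learner knows $\mathbf G$, $d$ and $T$, and may randomize.

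The opponent secretly fixes an $M\times d$ matrix $K$ with columns in $\mathcal K_M$. In round $t$ the opponent shows a vector $x_t\in\mathcal K_d$, which may depend on the past. The learner picks $I_t\in\underline N$, an outcome $J_t$ is drawn from $Kx_t$, and the learner observes $\mathbf H_{I_t,J_t}$. We think of $J_t$ as drawn in two steps: first a *label* $s_t\in\underline d$ from $x_t$, and then $J_t$ from column $s_t$ of $K$.

Let $\ell_i$ be the $i$th row of $\mathbf L$. For $p\in\mathcal K_M$ put $v(p)=\min_i\ell_i^\top p$, and call $\Delta_i(p)=\ell_i^\top p-v(p)$ the *gap* of action $i$. The minimax regret is

$$R_d(\mathbf G,T)=\inf_{\text{learner}}\ \sup_{\text{opponent}}\ \mathbb E\sum_{t=1}^T\Delta_{I_t}(Kx_t).$$

The case $d=1$ is the stochastic game without side information.

**Definition 1.** *For $\alpha\in[1/2,1)$, let $\mathcal G_\alpha$ be the set of finite games with $R_1(\mathbf G,t)\le t^\alpha$ for all $t\ge1$.*

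By the classification theorem, every locally observable game belongs to $\mathcal G_{1/2}$ after its losses are divided by a constant. The same holds for globally observable games and $\mathcal G_{2/3}$.

Throughout, $d\ge2$, $T\ge3$, $k=d-1$ and $\beta=1-\alpha$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ positive constants depending only on $d$.

## 3 Preliminaries

The *signal matrix* $S_i$ maps an outcome distribution to the distribution of the feedback of action $i$. The *cell* of action $i$ is $\{p:\Delta_i(p)=0\}$.

A game is *non-degenerate* if its cells are distinct and have dimension $M-1$. For this it suffices that each action is the unique optimal action for some $p$. Such a game is *locally observable* if $\ell_i-\ell_j\in\operatorname{Im}S_i^\top+\operatorname{Im}S_j^\top$ whenever the cells of $i$ and $j$ meet in dimension $M-2$. Our examples satisfy this condition for all pairs of actions.

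For $\mathbf G\in\mathcal G_\alpha$, let $\mathcal A_n$ be a learner for horizon $n$ whose regret is at most $n^\alpha$ on every i.i.d. source. It exists by compactness.

For an integer $q\ge1$, let $h=1/(kq)$ and $U_q=\{0,h,\dots,(q-1)h\}^k$. We identify a point of $\mathcal K_d$ with its first $k$ coordinates, so that $U_q\subset\mathcal K_d$.

We use three standard facts.

- **(F1)** The empirical distribution $\hat\mu$ of $\tau$ independent draws from $\mu$ satisfies $\mathbb E\|\hat\mu-\mu\|_2\le\tau^{-1/2}$. Hence a most frequent value $\hat w$ satisfies $\mathbb E\mu(\hat w)\ge\max_w\mu(w)-2\tau^{-1/2}$.
- **(F2)** In a stochastic bandit with $A$ arms and rewards in $[0,1]$, the algorithm MOSS has regret at most $49\sqrt{A\tau}$ over $\tau$ rounds [Audibert and Bubeck, 2009].
- **(F3)** A uniformly random polynomial of degree at most $D$ over a finite field takes independent uniform values at any $D+1$ distinct points. Two distinct polynomials of degree at most $D$ agree on at most $D$ points.

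## 4 The algorithm

The algorithm divides the simplex into bins so small that $n$ outcomes from one bin are hard to distinguish from an i.i.d. sample. Let

$$n=\left\lfloor\frac{T^{2/(d+1)}}{1344\,d\ln T}\right\rfloor,\qquad \delta=(84\,nd\ln T)^{-1/2}.$$

If $n=0$, the learner plays arbitrarily. Otherwise, the *bin* of $x$ is the integer vector $j$ with $j_s=\lfloor\sqrt{x(s)}/\delta\rfloor+1$ for $s\in\underline d$.

**Algorithm 1.** In each round $t$:

1. Receive $x_t$ and compute its bin.
2. If this bin has no running copy of $\mathcal A_n$, start one.
3. Play the action chosen by this copy and give it the feedback.
4. Discard the copy if it has played $n$ rounds.

## 5 Analysis of the algorithm

**Theorem 1.** *For every $\mathbf G\in\mathcal G_\alpha$,*

$$R_d(\mathbf G,T)\le1000\,(d\ln T)^{\beta}\,T^{1-2\beta/(d+1)}.$$

*Proof.* If $n=0$, the bound exceeds $T$, so let $n\ge1$.

One nonempty bin cannot exceed another in every coordinate. Each line $j+\mathbb Z(1,\dots,1)$ therefore contains at most one nonempty bin, and the number of nonempty bins is at most

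$$d(1/\delta+1)^k\le(4/\delta)^k\le T^{k/(d+1)}\le T/n.$$

Thus at most $2T/n$ copies are started. We show that each has expected regret at most $9n^\alpha$, conditionally on the history when it starts. The total is then at most $18Tn^{-\beta}$, which proves the theorem.

Fix a copy and its bin $j$. Define $y\in\mathcal K_d$ by $y(s)=j_s^2/\|j\|_2^2$, and let $\gamma=2+\ln n$. Then $\gamma\le3\ln T$ and $\gamma\le2\sqrt n$, and the latter gives $\delta\sqrt d\le1/(4\gamma)$.

For $x$ in the bin we have $\sqrt x\le\delta j\le\sqrt x+\delta$ coordinatewise, so $1\le\delta\|j\|_2\le1+\delta\sqrt d$. Consequently,

$$\frac{x(s)}{y(s)}\le(1+\delta\sqrt d)^2\le1+\frac1\gamma,\qquad \|\sqrt x-\sqrt y\|_2\le2\delta\sqrt d .$$

These inequalities give

$$\|x-y\|_1^2\le\sum_s\frac{(x(s)-y(s))^2}{y(s)}\le20d\delta^2\le\frac1n. \tag{1}$$

The second derivative of $a\mapsto a^\gamma$ is at most $e\gamma^2$ on $[0,1+1/\gamma]$. Expanding at $a=1$ and using (1),

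$$\sum_sy(s)\left(\frac{x(s)}{y(s)}\right)^\gamma\le1+28\gamma^2d\delta^2\le1+\frac\gamma n. \tag{2}$$

Let $X\in[0,n]$ be the sum of $\Delta_{I_t}(Ky)$ over the rounds of this copy. By (1), the regret in these rounds is at most $X+\sqrt n$.

Let $\mathbb P'$ be the law of the interaction in which the labels of these rounds are drawn from $y$, with everything else unchanged. Under $\mathbb P'$ the copy sees an initial segment of an i.i.d. sample from $Ky$. Gaps are nonnegative, so $\mathbb E'X\le n^\alpha$.

The true law has density $Z=\prod_t x_t(s_t)/y(s_t)$ with respect to $\mathbb P'$, where the product is over the rounds of the copy. Applying (2) conditionally in each of these rounds gives $\mathbb E'Z^\gamma\le e^\gamma$. By Hölder's inequality,

$$\mathbb EX=\mathbb E'[ZX]\le e\,n^{1/\gamma}(\mathbb E'X)^{1-1/\gamma}\le e^2n^\alpha.$$

Finally, $e^2n^\alpha+\sqrt n\le9n^\alpha$. □

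## 6 A matching example

Algorithm 1 shares no information between bins. We now show that, in the worst case, no learner does substantially better.

**Theorem 2.** *For all $d\ge2$, $T\ge3$ and $\alpha\in[1/2,1)$ there is a non-degenerate locally observable game $\mathbf G\in\mathcal G_\alpha$ such that*

$$R_d(\mathbf G,T)\ge c\,\bigl(d^3(d+\ln T)\bigr)^{-\beta}\,T^{1-2\beta/(d+1)}.$$

*The bound holds for one fixed side-information sequence, and for matrices $K$ under which the expected losses do not depend on the side information. In this game the learner observes its own loss, and $\ln N$ and $\ln M$ are at most polynomial in $T$ and $d$.*

### 6.1 A test that subsequences fail

Set

$$q=\lceil T^{1/(d+1)}\rceil,\qquad n=\lceil2k^2q^2(k+\ln 8T)\rceil,\qquad m=(2k+1)n.$$

List the points of $U_q$ in lexicographic order, repeating each one $q^2$ times. The list has $q^{d+1}\ge T$ entries. Its first $T$ entries are the side information $x_1,\dots,x_T$.

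Cut a string of $m$ labels into $2k+1$ blocks of length $n$. For $i\in\underline k$, let $B_i$ be the number of occurrences of label $i$ in block $2k+2-i$, minus the number in block $i$. The string *passes* if $B_i\le\sqrt{kn}$ for all $i\in\underline k$.

**Lemma 1.**

*(a) A string of $m$ i.i.d. labels passes with probability at least $1/2$.*

*(b) Let $s_t\sim x_t$ independently. For any fixed $t_1<\dots<t_m\le T$, the string $s_{t_1}\cdots s_{t_m}$ passes with probability at most $1/(8T)$.*

*Proof.* In (a), each $B_i$ has mean zero and variance at most $n/2$. Chebyshev's inequality and a union bound give the claim.

For (b), cut $x_{t_1},\dots,x_{t_m}$ into blocks in the same way. The middle block is not constant, because $n>q^2$. Hence there is a smallest $i\in\underline k$ for which coordinate $i$ is not constant on blocks $i+1,\dots,2k+1-i$.

By minimality, coordinates $1,\dots,i-1$ are constant on blocks $i,\dots,2k+2-i$. The order is lexicographic, so coordinate $i$ is nondecreasing on these blocks. It is therefore larger by at least $h$ throughout block $2k+2-i$ than anywhere in block $i$. Thus $\mathbb EB_i\ge nh$.

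Since $h\sqrt n\ge\sqrt k+\sqrt{\ln8T}$, Hoeffding's inequality gives

$$\mathbb P(B_i\le\sqrt{kn})\le\exp\bigl(-(h\sqrt n-\sqrt k)^2\bigr)\le\frac1{8T}.\qquad\square$$

### 6.2 The game

The game should disclose its best action in exchange for a passing string. There are two obstacles. First, a game has no memory, so the learner must carry the string without being able to read or alter it. Tokens will serve this purpose. Second, the game must be easy for *every* outcome distribution, including mixtures of instances with different best actions. Tags will let the learner separate the components of a mixture without identifying them.

Let $\mathcal S$ be the set of label strings of length at most $m$, and let $Q=8T^2$. Let $\mathbb F$ be the smallest field of characteristic two with at least $Q^{10}|\mathcal S|^2$ elements. Identify $\mathcal D=\underline Q\times\mathcal S$ with a subset of $\mathbb F$.

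A *key* is a polynomial $w$ over $\mathbb F$ of degree at most $2T$ that is injective on $\mathcal D$. Let $\mathcal W$ be the set of keys and $A=|\mathcal W|$. By (F3), a random polynomial of degree at most $2T$ fails to be a key with probability at most $|\mathcal D|^2/|\mathbb F|\le Q^{-8}$.

A *token* is either the symbol $\mathsf{start}$ or a pair in $\underline Q\times\mathbb F$. Under the key $w$, the token $\mathsf{start}$ *encodes* the empty string and the pair $(r,w(r,\sigma))$ encodes $\sigma$. Other tokens encode nothing. By injectivity, a token encodes at most one string.

A *query* is a tuple $\kappa=(z,\theta,r',\Gamma)$, where $z\in\mathbb F\setminus\mathcal D$, $\theta$ is a token, $r'\in\underline Q$, and $\Gamma$ is a set of at most $Q^3$ keys.

An **action** is a pair $(g,\kappa)$ of a key $g$, called the *guess*, and a query. An **outcome** is a tuple $(w,s,r,\kappa^*)$ of a key, a label, a *nonce* $r\in\underline Q$ and a query. The **loss** is

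$$\varepsilon\bigl(\mathbb I_{\{g\ne w\}}+\eta\,\mathbb I_{\{\kappa\ne\kappa^*\}}\bigr),\qquad\varepsilon=\frac{m^{-\beta}}{400}.$$

Here $\eta\in(0,1]$ is so small that every $t>\eta^{-2}$ satisfies

$$\sqrt t\ge A\qquad\text{and}\qquad 2A\exp\bigl(-2\lfloor\sqrt t/A\rfloor/A^2\bigr)\le1/t. \tag{3}$$

The **feedback** consists of $r$, $\kappa^*$, the bit $\mathbb I_{\{g=w\}}$, the *tag* $w(z)$, and a *reply*. The reply is given by the first rule that applies.

1. If $\theta$ encodes a passing string of length $m$, or $r=r'$, or $w\in\Gamma$, the reply is $w$.
2. If $\theta$ encodes a string $\sigma$ of length less than $m$, the reply is the token $(r,w(r,\sigma s))$.
3. Otherwise the reply is $\bot$.

The loss of each action is determined by its feedback, so $\ell_i\in\operatorname{Im}S_i^\top$ for all $i$. The action $(g,\kappa)$ is the unique optimal action for the outcome $(g,s,r,\kappa)$. Hence the game is non-degenerate and locally observable. Its size is as stated in Theorem 2.

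The component $\kappa^*$ is present only to ensure non-degeneracy. The components $r'$ and $\Gamma$ are needed only at horizons far beyond $T$.

### 6.3 Regret without side information

Fix an arbitrary outcome distribution. Let $\mu$ be the distribution of its key, and let $\mu^*=\max_w\mu(w)$.

**Lemma 2.** *For every $\tau\ge1$ there is a procedure, independent of the outcome distribution, that chooses the queries in $2\tau$ rounds and outputs a key $g$ with $\mathbb E[\mu^*-\mu(g)]\le7(m/\tau)^\beta$.*

*Proof.* The claim is trivial for $\tau<m$. For $\tau\ge m$ it suffices to prove the bound $7\sqrt{m/\tau}$.

*Case $\tau\le Q^3$.* Draw $z$ uniformly and use it in all rounds. After $\tau$ rounds select the most frequent tag, breaking ties by first appearance. Call a later round *matching* if it shows this tag.

Now submit $\mathsf{start}$, and keep submitting the current token until a matching round occurs. If the reply in that round is a token, it becomes the current token. If it is $\bot$, return to $\mathsf{start}$. If it is a key, output that key. If time runs out, output any key.

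The outcomes are independent of $z$. By (F3), the probability that two distinct keys occurring in the $2\tau$ rounds share a tag is at most

$$2\tau^2\cdot\frac{2T}{|\mathbb F|/2}\le Q^{-3}\le\frac1\tau.$$

Outside this event, the matching rounds are exactly those whose key is $\hat w$, the most frequent key of the first $\tau$ rounds (with the same tie-breaking).

Given the first $\tau$ outcomes, later rounds have key $\hat w$ with probability $\mu(\hat w)$, and their labels are i.i.d. An attempt uses $m+1$ such rounds and, by Lemma 1(a), succeeds with probability at least $1/2$. An earlier disclosure of the key only helps. The expected time to success is thus at most $2(m+1)/\mu(\hat w)$. By Markov's inequality, time runs out with probability at most $2(m+1)/(\tau\mu(\hat w))$, and in that case we lose at most $\mu(\hat w)$. Together with (F1), this gives

$$\mathbb E[\mu^*-\mu(g)]\le\frac2{\sqrt\tau}+\frac{2(m+1)}\tau+\frac1\tau\le7\sqrt{m/\tau}.$$

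*Case $\tau>Q^3$.* Always submit $\mathsf{start}$ and a fresh uniform $r'$. Play $Q^3$ rounds with the empty set of keys, and let $\Gamma$ be the set of keys disclosed. Then play $\tau$ rounds with this $\Gamma$.

In each of these $\tau$ rounds, key $w$ is disclosed with probability $\mu(w)/b_w$, where $b_w=1$ for $w\in\Gamma$ and $b_w=Q$ otherwise. Let $\hat\mu(w)$ be $b_w/\tau$ times the number of its disclosures, and output a maximizer of $\hat\mu$. We have

$$\mathbb E\sum_{w\notin\Gamma}\mu(w)^2\le\sum_w\mu(w)^2e^{-Q^2\mu(w)}\le Q^{-2}.$$

A binomial variable with mean $a$ has fourth central moment at most $a+3a^2$. Therefore

$$\mathbb E\|\hat\mu-\mu\|_4^4\le\frac{Q^3}{\tau^3}+\frac3{\tau^2}\,\mathbb E\sum_wb_w^2\mu(w)^2\le\frac7{\tau^2},$$

and $\mathbb E[\mu^*-\mu(g)]\le2\,\mathbb E\|\hat\mu-\mu\|_4\le4/\sqrt\tau$. □

**Lemma 3.** *The game belongs to $\mathcal G_\alpha$.*

*Proof.* Measure regret in units of $\varepsilon$. It is the sum of a part due to the guesses and a part due to the queries. We must bound it by $400m^\beta t^\alpha$ at every horizon $t$.

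*Case $t\le\eta^{-2}$.* The queries cost at most $\eta t\le\sqrt t$. Use epochs of lengths $2,4,8,\dots$. In each epoch run the procedure of Lemma 2, and guess its output throughout the next epoch. The guess in round $t'\ge3$ then comes from a run with $\tau\ge t'/8$. Thus every round $t'$ costs at most $20(m/t')^\beta$, and the guesses cost at most $40m^\beta t^\alpha$ in total.

*Case $t>\eta^{-2}$.* As the query, use the most frequent past value of $\kappa^*$. By (F1), this costs at most $5\sqrt t$. The guesses form a Bernoulli bandit with means $\mu(w)$, which we play as follows.

First guess each key $\lfloor\sqrt t/A\rfloor$ times. By (3) and Hoeffding's inequality, with probability at least $1-1/t$ all empirical means $\hat\mu(w)$ are within $1/A$ of $\mu(w)$. Assume this event, and put

$$u=\max_w\hat\mu(w)+1/A,\qquad\mathcal W'=\{w:\hat\mu(w)\ge u-3/A\},\qquad b=\lceil1/(2u)\rceil\le A.$$

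Then $u\ge\mu^*$, and $\mathcal W'$ contains a best key. Every member of $\mathcal W'$ has mass at least $u-4/A$, so $|\mathcal W'|u\le5$ and $|\mathcal W'|/b\le10$.

Now run MOSS on $\mathcal W'$. One pull consists of $b$ equal guesses, and its reward is $1$ if any of them is correct. The mean reward of $w$ is $\psi(\mu(w))$, where $\psi(a)=1-(1-a)^b$. Since $\psi'\ge b/2$ on $[0,\mu^*]$, the regret of these guesses is at most twice the regret of MOSS, hence at most $98\sqrt{10t}$ by (F2).

The initial guesses, the failure event and the last incomplete pull each add at most $\sqrt t$. The total is below $400\sqrt t$. □

### 6.4 Regret with side information

Fix a query $\kappa_0$. For a key $w$, let column $s$ of $K_w$ be the law of $(w,s,r,\kappa_0)$ with $r$ uniform. Under $K_w$, whatever the side information, the action $(w,\kappa_0)$ has loss zero and every wrong guess costs at least $\varepsilon$.

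**Lemma 4.** *Let $w$ be a uniformly random key. Against $K_w$ and the side information of Section 6.1, every learner guesses wrongly in all $T$ rounds with probability at least $1/2$.*

*Proof.* We may assume that the learner is deterministic. We compare the game with a simulation in which $w$ is uniform over *all* polynomials of degree at most $2T$, and the labels and nonces are drawn as in the game.

The simulation records a string for each token it issues, and records the empty string for $\mathsf{start}$. If a token is issued twice, the first record is kept. In round $t$ it shows $r_t$, $\kappa_0$, the bit $0$ and the tag $w(z_t)$. If the submitted token $\theta_t$ has a recorded string $\sigma$ of length less than $m$, it issues the token $(r_t,w(r_t,\sigma s_t))$ with record $\sigma s_t$. Otherwise it replies $\bot$.

Consider the following events in the simulation.

- $E_0$: the polynomial $w$ is not a key, or two nonces coincide, or $r_t=r'_t$ for some $t$.
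- $E_{1,t}$: $w\in\{g_t\}\cup\Gamma_t$.
- $E_{2,t}$: the token $\theta_t=(r,a)$ was not issued before round $t$, but $a=w(r,\sigma)$ for some $\sigma\in\mathcal S$.
- $E_{3,t}$: the token $\theta_t$ was issued before round $t$, and its record has length $m$ and passes.

Suppose none of them occurs. Then $w$ is a key, issued tokens encode exactly their records, and the other submitted pairs encode nothing. By induction on $t$, the real game with the same key, labels and nonces gives the same feedback, and all guesses are wrong. It therefore suffices to bound the probability of the union of these events by $1/2$. Conditioning on $w$ being a key only increases the probability that none occurs.

First,

$$\mathbb P(E_0)\le Q^{-8}+\frac{T^2}{2Q}+\frac TQ\le\frac18.$$

Next, fix $t$ and a possible value $V$ of the simulated feedback in the first $t-1$ rounds, with distinct nonces. The value $V$ determines the actions up to and including round $t$, and the rounds in which tokens were issued. For each issued token, it also determines the increasing list of rounds whose labels form its record.

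Fix a label sequence $\mathbf s$. The feedback equals $V$ if and only if the nonces are as in $V$ and $w$ takes prescribed values on a certain set $P(V,\mathbf s)\subset\mathbb F$. This set consists of the tag points used and one point of $\mathcal D$ for each issued token. The points of $\mathcal D$ are distinct because the nonces are. Thus $|P(V,\mathbf s)|$ is at most $2(t-1)$ and does not depend on $\mathbf s$. By (F3),

$$\mathbb P(V\mid\mathbf s)=Q^{-(t-1)}\,|\mathbb F|^{-|P(V,\mathbf s)|},$$

which does not depend on $\mathbf s$ either. We draw two conclusions:

1. Given $V$, the labels are still independent with laws $x_1,\dots,x_T$.
2. Given $V$ and $\mathbf s$, the value of $w$ at any point outside $P(V,\mathbf s)$ is uniform, again by (F3).

The first conclusion and Lemma 1(b) give $\mathbb P(E_{3,t}\mid V)\le1/(8T)$. The second gives $\mathbb P(E_{1,t}\mid V)\le(Q^3+1)/|\mathbb F|$.

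For $E_{2,t}$, suppose that $(r,a)$ has not been issued. If $(r,\sigma)\in P(V,\mathbf s)$, then $(r,w(r,\sigma))$ has been issued, so $w(r,\sigma)\ne a$. Otherwise $w(r,\sigma)$ is uniform. Hence $\mathbb P(E_{2,t}\mid V)\le|\mathcal S|/|\mathbb F|$.

Summing over $t$, the union has probability at most

$$\frac18+\frac18+\frac{T(Q^3+1+|\mathcal S|)}{|\mathbb F|}\le\frac12.\qquad\square$$

*Proof of Theorem 2.* By Lemma 3, the game belongs to $\mathcal G_\alpha$. By Lemma 4, every learner has regret at least $\varepsilon T/2=Tm^{-\beta}/800$ against some $K_w$. It remains to note that $m\le Cd^3(d+\ln T)T^{2/(d+1)}$. □

*Remark 1 (On the order of the side information).* Suppose the vectors $x_t$ are instead drawn i.i.d. from any distribution. Under $K_w$ the outcomes are then i.i.d., and the gaps do not depend on $x_t$. The learner $\mathcal A_T$, which ignores the side information, has regret at most $T^\alpha$. These instances are therefore difficult only because of the order in which the side information arrives.

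## 7 Games with few actions

In this section $\alpha=1/2$ and $N\ge2$. We determine the worst case among games with at most $N$ actions, up to logarithms of $NT$.

### 7.1 Upper bound

**Theorem 3.** *If $\mathbf G\in\mathcal G_{1/2}$ has $N$ actions, then*

$$R_d(\mathbf G,T)\le C_d\ln^{3/2}(NT)\,\min\{\sqrt{NT},\,T^{(d+1)/(d+3)}\}.$$

We have $(d+1)/(d+3)<d/(d+1)$. Hence, for fixed $d$ and large $T$, a game attaining Theorem 2 with $\alpha=1/2$ must have $\ln N\ge T^{c_d}$.

For the proof, fix $p\in\mathcal K_M$ and define

$$D_i(p')=1-\sum_a\sqrt{(S_ip)_a(S_ip')_a},\qquad D_\rho=\sum_i\rho(i)D_i\quad(\rho\in\mathcal K_N).$$

These functions are convex, and $2D_i(p')\le\mathrm{KL}(S_ip'\,\|\,S_ip)$.

**Lemma 5.** *For every $p$ and $n=4^J$ with integer $J\ge0$, there is $\rho\in\mathcal K_N$ such that every finitely supported random $P\in\mathcal K_M$ with mean $p$ satisfies*

$$\sum_i\rho(i)\ell_i^\top p-\mathbb Ev(P)\le C\ln(nN)\bigl(n^{-1/2}+n^{1/2}\,\mathbb ED_\rho(P)\bigr).$$

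*Proof.* Let $\rho_j$ be the vector of expected action frequencies of $\mathcal A_{4^j}$ under $p$, and put $\rho=\sum_{j=0}^J2^j\rho_j/(2^{J+1}-1)$. Then $\sum_i\rho(i)\Delta_i(p)\le(J+1)2^{-J}$. It remains to bound $v(p)-\mathbb Ev(P)$.

For $p',p''\in\mathcal K_M$ let

$$\phi=v\Bigl(\frac{p'+p''}2\Bigr)-\frac{v(p')+v(p'')}2,\qquad H_j=4^j\bigl(D_{\rho_j}(p')+D_{\rho_j}(p'')\bigr).$$

We claim that $H_j\le1/24$ implies $\phi\le8\cdot2^{-j}$.

Run $\mathcal A_{4^j}$ under $p$, and let $Z_t$ be the square root of the likelihood ratio of $p'$ to $p$ for the first $t$ observations. Given the past and $I_t$, the variable $Z_t$ has mean $Z_{t-1}(1-D_{I_t}(p'))$ and second moment at most $Z_{t-1}^2$. So the conditional expected increment of $(1-Z_t)^2$ is at most $2Z_{t-1}D_{I_t}(p')$. Stopping when $|Z_t-1|>1/2$ and applying Markov's inequality shows that this happens with probability at most $12\cdot4^jD_{\rho_j}(p')$. The same holds for $p''$.

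Thus, if $H_j\le1/24$, both likelihood ratios are at least $1/4$ with probability at least $1/2$. Since $\Delta_i(p')+\Delta_i(p'')\ge2\phi$ for every $i$, the regrets under $p'$ and $p''$ sum to at least $4^j\phi/4$. They also sum to at most $2\cdot2^j$, which proves the claim.

If $H_J>1/24$, take the smallest $j$ with $H_j>1/24$. The claim for $j-1$, or the bound $\phi\le1$ if $j=0$, gives $\phi\le16\cdot2^{-j}\le384\cdot2^{-j}H_j$. As $\rho\ge2^{j-J-1}\rho_j$, in all cases

$$\phi\le8n^{-1/2}+768\,n^{1/2}\bigl(D_\rho(p')+D_\rho(p'')\bigr). \tag{4}$$

Let $P_l$ be the average of $2^l$ independent copies of $P$. By (4) and convexity,

$$\mathbb Ev(P_{l+1})-\mathbb Ev(P_l)\le8n^{-1/2}+1536\,n^{1/2}\,\mathbb ED_\rho(P).$$

Hoeffding's maximal inequality gives $v(p)-\mathbb Ev(P_l)\le\sqrt{2^{-l-1}\ln N}$. Telescoping up to $l=\lceil\log_2(nN)\rceil$ finishes the proof. □

*Proof of Theorem 3.* Let $\Pi$ be a finite set of maps $\mathcal K_d\to\underline N$, with $\ln|\Pi|\le\Lambda$ and $\Lambda\ge1$. We first show that some learner has expected loss at most $C\ln(NT)\sqrt{T\Lambda}$ above that of each fixed $\pi\in\Pi$. We may assume $\Lambda\le T$.

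Consider the finite zero-sum game in which the opponent secretly chooses $\pi$. In each round, as a function of past actions, the opponent also chooses an outcome and a visible vector of recommendations in $\underline N^\Pi$. The payoff is the learner's loss minus the loss of the recommendations of $\pi$. Each original opponent, together with $\pi$, is a mixed strategy in this game. By the minimax theorem it suffices to respond to a known mixed strategy.

In round $t$, condition on everything the learner has seen. Let $P$ be the law of $J_t$ given also $\pi$, and let $p$ be its mean. Play the distribution $\rho$ of Lemma 5. The left side of that lemma bounds the expected payoff of the round. The information gained about $\pi$ is

$$\sum_i\rho(i)\,\mathbb E\,\mathrm{KL}(S_iP\,\|\,S_ip)\ge2\,\mathbb ED_\rho(P).$$

By the chain rule, the expected gains sum to at most $\Lambda$. Taking $n\in(T/(4\Lambda),T/\Lambda]$ gives the asserted bound.

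Next we show that, for every $K$ and $\varepsilon\in(0,1]$, some list of $C_d\varepsilon^{-k/2}$ actions contains an action of gap at most $\varepsilon$ at every $x$. Build the list greedily. While there is a point $u_l\in\mathcal K_d$ at which all listed actions have gap above $\varepsilon$, add an action optimal at $u_l$. Let $a_l\in[-1,1]^k$ be the gradient of its expected loss in the first $k$ coordinates. For $j<l$ we have $\langle a_j-a_l,u_l-u_j\rangle>\varepsilon$. The points $u_l-a_l\in[-1,2]^k$ are therefore $2\sqrt\varepsilon$-separated, which bounds their number.

Finally, let a member of $\Pi$ be specified by $b$ actions, each paired with a vector in $\{0,1/T,\dots,1\}^d$. At $x$ it plays the action whose vector has the smallest inner product with $x$. We may take $\Lambda=C_d\,b\ln(NT)$. Rounding down the vectors $K^\top\ell_i$ of a list as above gives a member of $\Pi$ with gap at most $\varepsilon+1/T$ everywhere. The two bounds follow from $b=N$, $\varepsilon=0$, and from $b=\lceil C_d\varepsilon^{-k/2}\rceil$, $\varepsilon=T^{-2/(d+3)}$. □

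### 7.2 Lower bound

**Theorem 4.** *For all $N\ge2$ and $T\ge3$ there is a non-degenerate locally observable game $\mathbf G\in\mathcal G_{1/2}$ with at most $N$ actions such that*

$$R_d(\mathbf G,T)\ge c_d\min\{\sqrt{NT},\,T^{(d+1)/(d+3)}\}.$$

*Proof.* Let $q$ be the largest integer with $2q^k\le N$ and $q^{k+4}\le T$. Put $n=\lceil4\sqrt{T/q^k}\rceil$ and $\varepsilon=1/(8k^2n)$, so that $\varepsilon\le h^2/8$.

The actions are the pairs $(u,b)\in U_q\times\{0,1\}$. The outcomes are the triples $(s,\omega,\xi)$ with $s\in\underline d$, $\omega\in\{0,1\}^{U_q}$ and $\xi\in\underline{2n-1}$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $e_d=0$. The loss and the feedback are

$$\tfrac14\|u-e_s\|_2^2+\varepsilon\,\mathbb I_{\{b\ne\omega_u\}}\qquad\text{and}\qquad\bigl(s,\ \xi+\mathbb I_{\{b\ne\omega_u\}}\bigr).$$

The loss plus $\varepsilon\xi$ is a function of the feedback. The action $(u,b)$ is uniquely optimal when the label has law $u$ and $\omega\equiv b$. So the game is non-degenerate and locally observable.

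*Without side information.* After one initial round, use epochs of lengths $\tau=1,2,4,\dots$. At the start of each epoch, replace the first term of the loss by its average over the labels seen so far. By (F1), the largest resulting error in an expected loss has mean at most $\sqrt{d/\tau}$.

This average equals $\frac14\|u-\hat u\|_2^2$ plus a constant, for some $\hat u$. It is separable, and its second differences along the grid equal $h^2/2>2\varepsilon$. Hence at most $2^k$ grid points come within $\varepsilon$ of its minimum over the grid. The corresponding actions, at most $2^d$ of them, include an optimal action for the modified loss.

Run MOSS on these actions, using the modified loss plus $\varepsilon\xi$, which is observed and lies in $[0,1]$. By (F2), the total regret over $t$ rounds is at most $C_d\sqrt t$. Dividing all losses by $C_d$ puts the game in $\mathcal G_{1/2}$.

*With side information.* Draw the $x_t$ independently and uniformly from $U_q$, and draw $\zeta$ uniformly from $\{0,1\}^{U_q}$. In column $s$ of $K$, let the label be $s$, let each $\omega_u$ equal $\zeta_u$ with probability $3/4$, and let $\xi$ have law $\lambda(j)\propto\min\{j,2n-j\}^2$, all independently. A round in which the learner's bit $b_t$ differs from $\zeta_{x_t}$ costs at least $\varepsilon/2$ before the rescaling.

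Let $\lambda'$ be the law of $\xi+1$. The normalizing sum of $\lambda$ is at least $2n^3/3$, so $\sum_j(\sqrt{\lambda(j)}-\sqrt{\lambda'(j)})^2\le3/n^2$.

Flipping $\zeta_u$ affects only the feedback of the actions $(u,0)$ and $(u,1)$. For these it exchanges the laws $(3\lambda+\lambda')/4$ and $(\lambda+3\lambda')/4$. The KL divergence between these laws, in either direction, is at most

$$\sum_j\frac{(\lambda(j)-\lambda'(j))^2}{\lambda(j)+\lambda'(j)}\le\frac6{n^2}.$$

Averaged over $u$ and $\zeta$, the divergence between the two laws of the observed history is thus at most $6T/(q^kn^2)\le1/2$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/2$. Since $x_t$ is uniform and independent of the past, $\mathbb P(b_t\ne\zeta_{x_t})\ge1/4$ for every $t$.

The regret is therefore at least $\varepsilon T/8\ge c_d\sqrt{q^kT}$. The choice of $q$ and the rescaling give the theorem. □

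## 8 Conclusions

For a fixed locally observable game, linear side information preserves the $\sqrt T$ rate up to logarithms. We have shown that this guarantee cannot be expressed through the game's own regret alone. Over $\mathcal G_{1/2}$ the best uniform exponent is $d/(d+1)$, and simple binning attains it. If powers of $\log N$ are allowed in the bound, the best exponent is $(d+1)/(d+3)$. Reaching $1/2$ costs a factor $\sqrt N$.

Three questions remain open. We do not know the exact transition between the two exponents as $\log N$ grows from $\log T$ to a power of $T$. Both of our examples use feedback alphabets that grow with $T$, and the answer may differ for non-degenerate locally observable games with a bounded number of symbols. Finally, Theorems 1 and 2 leave a gap polynomial in $d$ and $\log T$.

## Bibliography

A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

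J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang. On the (im)possibility of obfuscating programs. In *CRYPTO*, 2001.

G. Bartók and Cs. Szepesvári. Partial monitoring with side information. In *ALT*, 2012.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3), 1974.

D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

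V. Goyal, Y. Ishai, A. Sahai, R. Venkatesan, and A. Wadia. Founding cryptography on tamper-proof hardware tokens. In *TCC*, 2010.

E. Hazan and N. Megiddo. Online learning with prior knowledge. In *COLT*, 2007.

M. Heuillet, O. Ahmad, and A. Durand. Randomized confidence bounds for stochastic partial monitoring. In *ICML*, 2024.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. *Journal of Machine Learning Research*, 24, 2023.

T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In *COLT*, 2022.

T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

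A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014.

M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22(3), 1981.
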